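# HOW MANY REUSABLE MEASUREMENTS DOES CERTIFIED CLUSTERING NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certifying the clusters of $n$ pure states requires excluding every cross-cluster edge of a fidelity-threshold graph. The Q-Cert framework does this cheaply by measuring all states in a few common bases, provided its menu contains informative ones. We ask whether a small informative menu always exists, and find a sharp transition. To certify fidelity at most $\tau$ for all orthogonal pairs, one measurement suffices when $\tau\ge\pi^2/16$. For every smaller $\tau>0$, the worst-case number is $\Theta(n/\log n)$, even if the menu is designed with full knowledge of the states. We determine the entire transition curve for nonorthogonal pairs. Joint measurements on $k$ copies move the critical value to $(\Gamma(1+k/2)^2/k!)^{2/k}$, which tends to $1/4$. The transition also governs oracle cost. On random states of logarithmic dimension, certification from untrusted single-state measurements takes $O(n\log n)$ calls above $\pi^2/16$ and $\Omega(n^2/\log n)$ below it. On the same states, Q-Cert needs $\Omega(n^2)$ calls at every threshold and with every menu.

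## 1 INTRODUCTION

Quantum-kernel clustering groups data by the fidelities of their feature states. A separate test for each pair makes the measurement cost quadratic in the number of states. One way around this uses the fact that measurement cannot decrease fidelity: if two states give dissimilar outcome distributions in a common basis, they are dissimilar. The samples from one state can then serve all pairs containing it.

Anonymous (2026) builds Q-Cert on this observation. Q-Cert certifies the connected components of a fidelity-threshold graph with $O(n\log(n/\delta))$ oracle calls, under a hypothesis that a constant-size menu of bases separates every cross-cluster pair. That work verifies the hypothesis on constructed families and leaves the choice of bases aside. This raises a question of existence. *Given arbitrary states and complete freedom to design the measurements, how large must the menu be?*

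A menu of size $n$ always works, since the measurement $\{|\psi_i\rangle\langle\psi_i|,\,I-|\psi_i\rangle\langle\psi_i|\}$ preserves every fidelity involving $\psi_i$. We determine the true worst-case size up to a constant factor. The paper makes three contributions.

**One measurement or $\Theta(n/\log n)$.** Above an explicit curve, one measurement suffices. Below it, $\Omega(n/\log n)$ measurements are necessary. A matching construction preserves all pairwise fidelities of any $n$ pure states, to any fixed accuracy, with $O(n/\log n)$ measurements.

**A barrier for collective measurements.** A sharp transition persists when any fixed number of copies is measured jointly. We compute its location for orthogonal pairs, and its limiting curve for all pairs.

**Consequences for oracle cost.** On random states, the cost of certification from untrusted single-state measurements jumps from near-linear to near-quadratic at $\pi^2/16$. Q-Cert's block-based bound is quadratic on both sides, so our certifier improves on it by a factor $n/\log n$ above the threshold.

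The nearest earlier results concern the optimal measurement for one pair (Fuchs & Caves, 1995; Chen & Zhu, 2025), or measurements that preserve trace distances over an entire state space (Matthews et al., 2009; Aubrun & Lancien, 2015). Appendix D discusses these and credits the techniques we borrow.

## 2 Task and Measurement Access

### 2.1 Menu Size

Let $\psi_1,\dots,\psi_n$ be unit vectors and $F_{ij}=|\langle\psi_i,\psi_j\rangle|^2$. The threshold graph joins $i$ and $j$ when $F_{ij}\ge\tau$. A measurement is a POVM $M=(M_x)$, or equivalently a basis measurement after adding an ancilla and possibly merging outcomes. Its Bhattacharyya coefficient on a pair is
$$B_M(\psi,\phi)=\sum_x\|M_x^{1/2}\psi\|\,\|M_x^{1/2}\phi\|.$$
For continuous outcomes, sums are read as integrals. Cauchy–Schwarz shows that merging outcomes cannot decrease $B_M$, and that for unit vectors
$$|\langle\psi,\phi\rangle|\le B_M(\psi,\phi)\le1,\qquad |B_M(\psi,\phi)-B_M(\psi',\phi')|\le\|\psi-\psi'\|+\|\phi-\phi'\|.\tag{1}$$
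A measurement on $k$ copies therefore gives the fidelity upper bound
$$F_M(\psi,\phi)=B_M(\psi^{\otimes k},\phi^{\otimes k})^{2/k}.$$

Fix $0\le\sigma<\tau<1$. Let $L_k(n;\sigma,\tau)$ be the least $L$ such that every $n$ pure states, in any finite dimension, admit a menu $\mathcal M$ of at most $L$ measurements on $k$ copies with
$$F_{ij}\le\sigma\quad\Longrightarrow\quad\min_{M\in\mathcal M}F_M(\psi_i,\psi_j)\le\tau .$$
The menu may depend on the states. Requiring a strict inequality would affect our results only at the critical value.

### 2.2 Certification

A certifier adaptively selects a state $i$ and a measurement label $b$, and pays one oracle call for an outcome. It eventually outputs a partition or abstains. We call it *calibration-free* if it outputs a partition other than the connected components with probability at most $\delta$, for all pure states in any dimension and whichever POVMs the labels denote. Its efficiency may depend on the device working as intended, but its safety may not.

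The single-state bound of Q-Cert is valid in this sense. For each label, a pilot fixes blocks $a(i)\ge1$ and disjoint outcome sets $\Omega_0,\Omega_1,\dots$. With $p_i$ the outcome law, put $u_i=p_i(\Omega_0)$ and $e_i=1-u_i-p_i(\Omega_{a(i)})$. For $a(i)\ne a(j)$, the bound is
$$\sqrt{F_{ij}}\le h_{ij}:=\sqrt{u_iu_j}+\sqrt{(1-u_i)e_j}+\sqrt{(1-u_j)e_i}.\tag{2}$$
Q-Cert substitutes conservative Clopper–Pearson endpoints, each at noncoverage level at most $1/n$, and excludes the pair if the result is below $\sqrt\tau$.

It can also exclude a pair by direct overlap (Echo) tests, or by the triangle inequality for $\arccos\sqrt F$. It accepts when the confirmed edges and the edges not yet excluded have the same components. Its *coverage event*, on which all confidence intervals are correct, has probability at least $1-\delta$.

## 3 Two Menu Constructions

### 3.1 One Gaussian Measurement

Let $g,g''$ be independent standard complex Gaussian vectors, and put $g'=\sqrt\sigma\,g+\sqrt{1-\sigma}\,g''$. For a nonzero homogeneous complex polynomial $P$ of degree $k$, in any number of variables, define
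$$R_P(\sigma)=\frac{\mathbb E\,|P(g)||P(g')|}{\mathbb E|P(g)|^2},\qquad \beta_k(\sigma)=\inf_PR_P(\sigma),\qquad\tau_k(\sigma)=\beta_k(\sigma)^{2/k}.$$
Each $P$ yields one measurement whose coefficient is $R_P(F)$ on every pair of fidelity $F$ (Appendix A.1).

For $k=1$, all $P$ give the same value. The measurement is $\{|z\rangle\langle z|\,d\gamma(z)\}$, with $\gamma$ the standard Gaussian measure. The classical formula for the mean product of correlated Rayleigh variables gives
$$\tau_1(\sigma)=\left[\frac\pi4\,{}_2F_1\!\left(-\tfrac12,-\tfrac12;1;\sigma\right)\right]^2=\frac{\pi^2}{16}\left(1+\frac\sigma4+\frac{\sigma^2}{64}+\cdots\right)^2.\tag{3}$$

### 3.2 Testing Logarithmically Many States at Once

Consider unit vectors $\chi_t=\alpha_te_0+\alpha'_te_t$, where $e_0,e_1,\dots,e_s$ are orthonormal. Their projectors need not commute, but they can be tested together.

Encode $e_0$ as $|0\cdots0\rangle$ on $s$ qubits, and $e_t$ as the string with a single 1 in position $t$. On each qubit $t$, test for $\alpha_t|0\rangle+\alpha_t'|1\rangle$. On the orthogonal complement of $e_0,\dots,e_s$, report that all tests fail. Passing test $t$ has effect
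$$N_t=|\chi_t\rangle\langle\chi_t|+|\alpha_t|^2\sum_{t'\ne0,t}|e_{t'}\rangle\langle e_{t'}|.\tag{4}$$
Thus $\chi_t$ always passes. Another state passes with probability equal to its fidelity with $\chi_t$, plus an error from the other directions.

Every large set of states contains logarithmically many that approximately have this form. To control the error in (4), we place each state in several groups whose other directions are nearly orthogonal. No vector can have a large error in all of them.

> **Algorithm 1: Grid menu**
>
> **Require:** states $\psi_1,\dots,\psi_n$ and accuracy $\varepsilon$, with $n$ sufficiently large.
>
> Set $r=\frac14\log n$, $\theta=\varepsilon/10$, $\eta=\theta^3/2$, $K=\lceil25/\varepsilon^2\rceil$ and $s=\lfloor r\eta^2/(80K)\rfloor$.
>
> **While** the set $A$ of unprocessed indices has size at least $n^{3/4}$:
> 1. Choose a vector $c$ maximizing $Z(c)=\sum_{i\in A}e^{-r\|\psi_i-c\|^2}$.
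> 2. Fill the grid $[s]^K$ with independent indices drawn from $\nu(i)=e^{-r\|\psi_i-c\|^2}/Z(c)$. Repeat until they are distinct and satisfy (7) in Appendix A.2.
> 3. For each axis-parallel line, orthogonalize as in Appendix A.2 and add measurement (4).
> 4. Remove the grid's indices from $A$.
>
> Give each remaining state its own two-outcome projective measurement.

**Proposition 1 (Simultaneous fidelity preservation).** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that any $n\ge2$ pure states admit a menu $\mathcal M$ of at most $C_\varepsilon n/\log n$ measurements with*
$$\min_{M\in\mathcal M}B_M(\psi_i,\phi)\le|\langle\psi_i,\phi\rangle|+\varepsilon$$
*for every $i$ and every unit vector $\phi$.*

The vector $\phi$ need not belong to the input set. The proof is in Appendix A.2.

## 4 Menu Size and Measurement Complexity

### 4.1 The Transition

**Theorem 1 (Single-copy dichotomy).** *For fixed $0\le\sigma<\tau<1$,*
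$$L_1(n;\sigma,\tau)=\begin{cases}1,&\tau\ge\tau_1(\sigma),\\ \Theta(n/\log n),&\tau<\tau_1(\sigma).\end{cases}$$
*The lower bound holds in dimension $O(\log n)$.*

In the worst case, then, $o(n/\log n)$ measurements tailored to the states cannot improve by any constant on one measurement chosen without seeing them.

**Theorem 2 (Collective measurements).** *Fix $k\ge1$ and $0\le\sigma<\tau<1$. If $\tau>\tau_k(\sigma)$, then $L_k(n;\sigma,\tau)=1$. If $\tau<\tau_k(\sigma)$, then*
$$\Omega(n/\log^kn)\le L_k(n;\sigma,\tau)\le O(n/\log n).$$
*Moreover,*
$$\tau_k(0)=\left(\frac{\Gamma(1+k/2)^2}{k!}\right)^{2/k},\qquad \left(\frac{1+\sqrt\sigma}2\right)^2\le\tau_k(\sigma)\le(k+1)^{2/k}\left(\frac{1+\sqrt\sigma}2\right)^2.\tag{5}$$

The limiting threshold $((1+\sqrt\sigma)/2)^2$ strictly exceeds $\sigma$. Hence there is a range of thresholds in which the menu has size $n^{1-o(1)}$ for every fixed $k$. Appendix A proves the upper bounds and (5), and Appendix B proves the lower bounds.

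### 4.2 Oracle Cost

A large menu need not be expensive if each measurement is applied to few states. The next result allows for this, and for adaptive sampling.

**Theorem 3 (Cost on random states).** *Fix $\tau\in(0,1)$ and a sufficiently large constant $C=C(\tau)$, and let $0<\delta\le1/4$. With probability $1-o(1)$, $n$ independent Haar-random states in dimension $d=\lceil C\log n\rceil$ have an empty threshold graph and satisfy the following.*

*(a) If $\tau>\pi^2/16$, a calibration-free certifier using one fixed measurement, with no knowledge of the states, certifies the partition with probability at least $1-\delta$ in $O(n\log(n/\delta))$ calls.*

*(b) If $\tau<\pi^2/16$, every calibration-free certifier that certifies the partition with probability at least $1-\delta$ makes $\Omega(n^2/\log n)$ calls in expectation.*

*(c) For every $\tau$, Q-Cert makes $\Omega(n^2)$ calls whenever it accepts on its coverage event, including when it uses Echo tests and triangle inequalities.*

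*In (b) and (c), the menu may have any size, and both the menu and the pilot may depend on the states.*

Parts (a) and (c) show that compressing outcomes into common and block-specific sets can lose a factor $n/\log n$. The proof is in Appendix C.

## 5 Numerical Values

For orthogonal pairs, the critical thresholds at $k=1,2,3,4$ are approximately $0.617$, $0.500$, $0.443$ and $0.408$. The table evaluates (3) and (5) at the parameters simulated by Anonymous (2026).

| Family | Cross-cluster fidelity $\sigma$ | Threshold $\tau$ | $\tau_1(\sigma)$ | $\lim_k\tau_k(\sigma)$ |
|---|---|---|---|---|
| Bounded degree | 0.25 | 0.36 | 0.698 | 0.5625 |
| Hidden bridge | 0.64 | 0.75 | 0.841 | 0.81 |

Both settings lie in the hard regime for every fixed $k$. The small menus in those experiments therefore depend on the special structure of the states.

## 6 Conclusion

The worst-case number of reusable single-copy measurements is either one or of order $n/\log n$, with an explicit boundary between the two cases. Collective measurements move this boundary but do not remove it. For $k\ge2$, we leave open the exact logarithmic factor and a closed form for $\tau_k(\sigma)$ when $\sigma>0$.

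## A Upper Bounds and Critical Values

### A.1 One measurement above the threshold

Write $P(x)=\langle p,x^{\otimes k}\rangle$ with $p\in\mathrm{Sym}^k(\mathbb C^q)$. Let $W$ be a $q\times d$ standard complex Gaussian matrix, and consider the effects
$$M_W=(W^\dagger)^{\otimes k}|p\rangle\langle p|W^{\otimes k}\big/\,\mathbb E|P(g)|^2.$$
Their mean commutes with every $U^{\otimes k}$ and has expectation 1 in each state $\psi^{\otimes k}$. By Schur's lemma, they form a POVM on $\mathrm{Sym}^k(\mathbb C^d)$.

Up to a phase, $(W\psi,W\phi)$ is a Gaussian pair with correlation $\sqrt F$, so the Bhattacharyya coefficient is $R_P(F)$. The Hermite expansion of $|P|$ gives $R_P(F)=\sum_ja_jF^{j/2}$ with $a_j\ge0$ and $\sum_ja_j=1$. Hence $R_P$ is continuous and nondecreasing. One measurement thus suffices whenever some $P$ has $R_P(\sigma)\le\tau^{k/2}$. This holds for $\tau>\tau_k(\sigma)$, and also at equality when $k=1$.

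Finitely many outcomes suffice. The entries of $\mathbb EM_W$ and the $\binom n2$ coefficients form the mean of a finite-dimensional integrable function of $W$. That mean lies in the convex hull of the function's range, so a finitely supported law for $W$ gives the same values.

### A.2 Proof of Proposition 1

We use the parameters of Algorithm 1. For bounded $n$, the menu of $n$ projective measurements suffices.

**Lemma 1 (A sub-Gaussian part).** *Let $|A|\ge n^{3/4}$, and let $c,\nu$ be as in Algorithm 1. Choose a unit vector $e_0$ with $c\in\mathbb Ce_0$, and write $\psi_i=\alpha_ie_0+y_i$ with $y_i\perp e_0$. Then $\max_i\nu(i)\le n^{-1/2}$, and for all $w$,*
$$\mathbb E_{i\sim\nu}\,e^{\mathrm{Re}\langle w,y_i\rangle}\le e^{\|w\|^2/(4r)}.\tag{6}$$

*Proof.* The function $Z$ is continuous and vanishes at infinity, so it has a maximizer. The bound $Z(c)\ge Z(0)=|A|e^{-r}\ge n^{1/2}$ gives the first claim. Expanding $Z(c+v)\le Z(c)$ gives
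$$\mathbb E_\nu\, e^{2r\,\mathrm{Re}\langle v,\psi_i-c\rangle}\le e^{r\|v\|^2}.$$
Take $v$ to be the projection of $w/(2r)$ onto $e_0^\perp$. ∎

**Lemma 2 (Near-orthogonality).** *Let $y_1,\dots,y_m$ be independent vectors of norm at most 1 satisfying (6). Let $G^{\rm off}$ be their Gram matrix with its diagonal set to zero. For $0<\eta\le1$,*
$$\Pr(\|G^{\rm off}\|>2\eta)\le2\cdot81^me^{-r\eta^2/8}.$$

*Proof.* Fix a unit vector $a\in\mathbb C^m$. Put
$$S_j=\sum_{t\le j}a_ty_t,\qquad X_j=\|S_j\|^2-\sum_{t\le j}|a_t|^2\|y_t\|^2.$$
Then $X_m=a^\dagger G^{\rm off}a$ and $X_j-X_{j-1}=2\,\mathrm{Re}\langle S_{j-1},a_jy_j\rangle$.

Stop the process when $|X_j|$ first exceeds $\eta$. Until then $\|S_{j-1}\|^2\le2$, so (6) bounds the conditional moment generating function of the increment by $e^{2\lambda^2|a_j|^2/r}$. The stopped value $X$ therefore satisfies $\mathbb Ee^{\lambda X}\le e^{2\lambda^2/r}$. Taking $\lambda=\pm r\eta/4$ gives
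$$\Pr(|X_m|>\eta)\le\Pr(|X|>\eta)\le2e^{-r\eta^2/8}.$$
The unit sphere of $\mathbb C^m$ has a $1/4$-net of size at most $81^m$. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on this net. A union bound finishes the proof. ∎

**A good grid exists.** Fill $[s]^K$ with independent samples from $\nu$, and index the sampled states by grid points. The *cross* at $t$ is the union of the $K$ axis-parallel lines through $t$. We require distinct indices and
$$\|G^{\rm off}\|\le2\eta\quad\text{for the vectors }y_{t'}\text{ on every cross}.\tag{7}$$
A cross has at most $Ks\le r\eta^2/80$ points, and $\log81<5$. The two lemmas bound the failure probability by
$$s^{2K}n^{-1/2}+2s^Ke^{-r\eta^2/16}.$$
This tends to zero because $K$ and $\eta$ are fixed, $s=O(\log n)$, and $r=\frac14\log n$.

**The measurement of a line.** Enlarge the space by new orthonormal vectors $f_t$, and set
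$$v_t=\frac{y_t+\theta f_t}{\|y_t+\theta f_t\|}.$$
Every denominator is at least $\theta$. By (7), the Gram matrix of the $v_t$ on any cross is within $2\eta/\theta^2=\theta$ of the identity.

For a line $\ell$, let $V$ have columns $v_t$, $t\in\ell$. Put $\widetilde V=V(V^\dagger V)^{-1/2}$. Its columns $e_t$ are orthonormal and orthogonal to $e_0$, and
$$\|\widetilde V-V\|=\|I-(V^\dagger V)^{1/2}\|\le\theta.$$
Define the unit vector $\chi_t=\alpha_te_0+\|y_t\|e_t$. Since $\big\|\,\|y_t\|v_t-y_t\big\|\le2\theta$, we have $\|\chi_t-\psi_t\|\le3\theta$. Let $M_\ell$ be measurement (4) for these vectors, compressed to the original space.

**One line serves each pair.** Fix $t$ and a unit vector $\phi$. The Gram bound gives $\sum_{t'}|\langle v_{t'},\phi\rangle|^2\le1+\theta\le2$ over the cross at $t$. Its $K$ lines meet only at $t$, so one of them, $\ell$, satisfies
$$\sum_{t'\in\ell\setminus\{t\}}|\langle v_{t'},\phi\rangle|^2\le2/K.$$
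For this line, (4) and $\|\widetilde V-V\|\le\theta$ give
$$\|N_t^{1/2}\phi\|\le|\langle\chi_t,\phi\rangle|+\sqrt{2/K}+\theta\le|\langle\psi_t,\phi\rangle|+\sqrt{2/K}+4\theta.$$
Also $N_t\chi_t=\chi_t$, so $\|(I-N_t)^{1/2}\psi_t\|\le3\theta$. Merging the outcomes according to test $t$ yields
$$B_{M_\ell}(\psi_t,\phi)\le\|N_t^{1/2}\phi\|+\|(I-N_t)^{1/2}\psi_t\|\le|\langle\psi_t,\phi\rangle|+7\theta+\sqrt{2/K}.$$
The last two terms sum to at most $\varepsilon$.

**Counting.** A grid has $s^K$ states and $Ks^{K-1}$ lines. The menu therefore has at most $Kn/s+n^{3/4}=O_\varepsilon(n/\log n)$ measurements. ∎

Taking $\varepsilon=\sqrt\tau-\sqrt\sigma$ gives the upper bound in Theorem 1. The one in Theorem 2 follows because $F_{M^{\otimes k}}=F_M$.

### A.3 Proof of (5)

**Orthogonal pairs.** Lieb & Solovej (2016) prove the following. For concave $f:[0,1]\to\mathbb R$ and Haar-random $\psi\in\mathbb C^q$, the mean $\mathbb Ef(|\langle p,\psi^{\otimes k}\rangle|^2)$ over unit vectors $p\in\mathrm{Sym}^k(\mathbb C^q)$ is minimized by tensor powers $p=e^{\otimes k}$.

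We have $R_P(0)=(\mathbb E|P(g)|)^2/\mathbb E|P(g)|^2$, and the denominator is the same for all unit $p$. Polar coordinates and $f(x)=\sqrt x$ show that $P(x)=x_1^k$ is optimal. Thus $\beta_k(0)=\Gamma(1+k/2)^2/k!$.

**The limiting curve.** Janson's (1983) strong hypercontractivity inequality gives
$$\mathbb E|Q(w/\sqrt2)|^2\le(\mathbb E|Q(w)|)^2$$
for every holomorphic polynomial $Q$ and standard complex Gaussian vector $w$.

Put $\rho=\sqrt\sigma$. Represent the correlated pair as $g=\sqrt\rho\,z+\sqrt{1-\rho}\,w$ and $g'=\sqrt\rho\,z+\sqrt{1-\rho}\,w'$, with $z,w,w'$ independent. Applying the inequality for each fixed $z$,
$$\mathbb E|P(g)||P(g')|=\mathbb E_z\big(\mathbb E_w|P(g)|\big)^2\ge\mathbb E\Big|P\Big(\sqrt\rho\,z+\sqrt{\tfrac{1-\rho}2}\,w\Big)\Big|^2=\Big(\frac{1+\rho}2\Big)^k\mathbb E|P(g)|^2.$$

Conversely, take $P(x)=x^k$ in one variable. Diagonalizing the covariance of $(g,g')$ gives
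$$|g||g'|\le\tfrac12(|g|^2+|g'|^2)\le\tfrac{1+\rho}2(T_1+T_2),$$
where $T_1,T_2$ are independent unit exponentials. Since $\mathbb E(T_1+T_2)^k=(k+1)!$, we obtain $R_P(\sigma)\le(k+1)((1+\rho)/2)^k$. ∎

## B Lower Bounds on Menu Size

We use two published inequalities.

*Concentration* (Meckes & Meckes, 2013). Let $\Phi$ be a function of independent Haar unitaries in $U(d)$ that is $\Lambda$-Lipschitz for the $\ell_2$-sum of Hilbert–Schmidt distances. Then
$$\Pr(\Phi\ge\mathbb E\Phi+x)\le e^{-dx^2/(12\Lambda^2)}.\tag{8}$$

*Vector contraction* (Maurer, 2016). If $f:\mathbb R^q\to\mathbb R$ is $\Lambda$-Lipschitz and all $\epsilon$'s are independent random signs, then
$$\mathbb E\sup_z\sum_j\epsilon_jf(x_j(z))\le\sqrt2\,\Lambda\,\mathbb E\sup_z\sum_{j,l}\epsilon_{jl}\,x_j(z)_l.\tag{9}$$

### B.1 One measurement serves few random pairs

Fix unit vectors $\psi,\phi\in\mathbb C^d$. Let the pairs $(\psi_j,\phi_j)$, $j\le m$, be either all of the form $(U_j\psi,U_j\phi)$ or all of the form $(U_j\psi,U_j'\phi)$, with independent Haar unitaries. Put $D=\dim\mathrm{Sym}^k(\mathbb C^d)$, $X_j=\sqrt D\,\psi_j^{\otimes k}$ and $Y_j=\sqrt D\,\phi_j^{\otimes k}$. Define
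$$A_*=\min_z\mathbb E|\langle z,X_1\rangle||\langle z,Y_1\rangle|,$$
where $z$ ranges over unit vectors of the symmetric subspace.

**Lemma 3.** *Let $0<\eta<1$ and $m\ge4^{k+5}\eta^{-3}D$. With probability at least $1-e^{-\eta^2dm/(48k^2)}$,*
$$\Phi:=\inf_M\frac1m\sum_jB_M(\psi_j^{\otimes k},\phi_j^{\otimes k})>A_*-2\eta.$$

*Proof.* Compress $M$ to the symmetric subspace and split its effects into rank-one terms $\lambda_x|z_x\rangle\langle z_x|$. This does not increase $B_M$, and $\sum_x\lambda_x=D$. Hence
$$\Phi\ge\inf_z\frac1m\sum_j|\langle z,X_j\rangle||\langle z,Y_j\rangle|.\tag{10}$$

We first bound the mean of the right side. The mean of $(|\psi_j\rangle\langle\psi_j|)^{\otimes2k}$ is the normalized symmetric projector, so
$$\mathbb E|\langle z,X_j\rangle|^4\le\frac{D^2}{\dim\mathrm{Sym}^{2k}(\mathbb C^d)}\le\binom{2k}k\le4^k.$$
The same holds for $Y_j$.

Let $R^2=4^{k+1}/\eta$ and $f(u,v)=\min(|u|,R)\min(|v|,R)$. Then
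$$0\le|u||v|-f(u,v)\le(|u|^3|v|+|u||v|^3)/R^2.$$
By Hölder's inequality, $f_j(z)=f(\langle z,X_j\rangle,\langle z,Y_j\rangle)$ has mean at least $A_*-\eta/2$.

The function $f$ is $\sqrt2R$-Lipschitz on $\mathbb R^4$. Symmetrization and (9) give
$$\mathbb E\sup_z\frac1m\sum_j\big(\mathbb Ef_j(z)-f_j(z)\big)\le\frac{4R}m\,\mathbb E\Big\|\sum_j(\xi_jX_j+\xi_j'Y_j)\Big\|\le8R\sqrt{\frac Dm}\le\frac\eta2,$$
where the $\xi_j,\xi_j'$ are independent and uniform on $\{\pm1\pm\mathrm i\}$. Therefore $\mathbb E\Phi\ge A_*-\eta$.

By (1), $\Phi$ is an infimum of $(2k/\sqrt m)$-Lipschitz functions of the unitaries. Applying (8) to $-\Phi$ completes the proof. ∎

The relaxation (10) is used only for the mean. Applying concentration to $\Phi$ itself supplies the factor $d$ in the exponent, which pays for a union bound over subsets of pairs.

**Lemma 4.** *For pairs $(U_j\psi,U_j\phi)$ of fidelity $\sigma$ and fixed $k$, we have $A_*\ge\beta_k(\sigma)-o(1)$ as $d\to\infty$.*

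*Proof.* Let $A_z(F)$ denote $\mathbb E|\langle z,X_1\rangle||\langle z,Y_1\rangle|$ when the pair has fidelity $F$. This is the Bhattacharyya coefficient of the POVM $\{D\,(U^\dagger)^{\otimes k}|z\rangle\langle z|U^{\otimes k}\,dU\}$. By (1), it lies in $[0,1]$ and is $k$-Lipschitz in $\arccos\sqrt F$.

Take $P(x)=\langle z,x^{\otimes k}\rangle$ and the Gaussian pair $g,g'\in\mathbb C^d$ of Section 3.1. Let $\widehat F$ be the fidelity of their normalizations, and put $J=\|g\|^k\|g'\|^k/\mathbb E\|g\|^{2k}$. Unitary invariance gives $R_P(\sigma)=\mathbb E[JA_z(\widehat F)]$. Consequently
$$\beta_k(\sigma)\le A_z(\sigma)+\mathbb E|J-1|+k\,\mathbb E\big|\arccos\sqrt{\widehat F}-\arccos\sqrt\sigma\big|.$$
Neither error term depends on $z$. Both tend to zero, because $\|g\|/\sqrt d\to1$ in every $L^p$ with $p<\infty$, and $\widehat F\to\sigma$ in probability. ∎

### B.2 Lower bounds in Theorems 1 and 2

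Let $\tau<\tau_k(\sigma)$, and set
$$\eta=\frac{\beta_k(\sigma)-\tau^{k/2}}3,\qquad d=\lceil96k^2\eta^{-2}\log n\rceil,\qquad m=\lceil4^{k+5}\eta^{-3}D\rceil=O(\log^kn).$$
Draw $\lfloor n/2\rfloor$ independent Haar-rotated pairs of fidelity $\sigma$, adding an arbitrary state if $n$ is odd. For large $n$, Lemma 4 gives $A_*-2\eta\ge\tau^{k/2}$.

Apply Lemma 3 to each of the at most $n^m$ sets of $m$ pairs. The total failure probability is at most $n^mn^{-2m}<1$. Outside this event, every measurement has $F_M\le\tau$ on fewer than $m$ of the pairs. Every valid menu therefore has at least $\lfloor n/2\rfloor/m=\Omega(n/\log^kn)$ measurements. ∎

## C Proof of Theorem 3

Choose $0<\sigma<\min(\tau,1-\tau)$. In case (a), also require $\tau_1(\sigma)<\tau$. Since $\Pr(F_{ij}>\sigma)=(1-\sigma)^{d-1}$, all pairwise fidelities are at most $\sigma$ with probability $1-o(1)$ when $C$ is large. We work on this event, on which the correct partition consists of singletons.

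### C.1 A near-linear certifier

Choose $R>1$ large and then $\varepsilon>0$ small so that
$$\beta_1\big((\sqrt\sigma+2\varepsilon)^2\big)+1/R+(R+2)\varepsilon<\sqrt\tau.\tag{11}$$
The intended measurement is $\{|z\rangle\langle z|\,d\gamma(z)\}$.

**Pilot.** Take $O(\varepsilon^{-2}(d+\log(n/\delta)))$ outcomes from each state. Let $v_i$ be a top unit eigenvector of their empirical second-moment matrix.

On the intended device, an outcome has the form $\zeta\psi_i+g_\perp$. Here $\zeta$ has uniform phase, $|\zeta|^2$ has the Gamma(2) law, and $g_\perp$ is an independent standard Gaussian on $\psi_i^\perp$. This vector is sub-Gaussian with an absolute constant and has second moment $I+|\psi_i\rangle\langle\psi_i|$.

For such vectors, $O(\varepsilon^{-2}(d+\log(1/\delta')))$ samples estimate the second moment within $\varepsilon$ in operator norm with probability $1-\delta'$ (Vershynin, 2018, Section 4.7). The spectral gap is 1. With suitable constants and phases, all $\|v_i-\psi_i\|\le\varepsilon$ with probability at least $1-\delta/2$.

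**Validation.** Let $w_{ij}(z)$ be $|\langle z,v_j\rangle|/|\langle z,v_i\rangle|$ clipped to $[1/R,R]$, with $0/0=1$. Then $w_{ij}w_{ji}=1$. Put $\mu_{ij}=\mathbb E_{p_i}w_{ij}$. For any device, (1) and Cauchy–Schwarz give
$$F_{ij}\le B_M(\psi_i,\psi_j)^2\le\mu_{ij}\mu_{ji}.\tag{12}$$
Take $O(R^2\varepsilon^{-2}\log(n/\delta))$ fresh outcomes per state. By Hoeffding's inequality, all empirical means $\widehat\mu_{ij}$ are within $\varepsilon$ of their expectations with probability at least $1-\delta/2$.

Output the singletons if $(\widehat\mu_{ij}+\varepsilon)(\widehat\mu_{ji}+\varepsilon)<\tau$ for every pair, and otherwise abstain. By (12), this certifier is calibration-free.

**Acceptance.** Clipping increases a ratio by at most $1/R$. On the intended device with input $v_i$, the mean of $w_{ij}$ is therefore at most $\beta_1(|\langle v_i,v_j\rangle|^2)+1/R$. Replacing the input by $\psi_i$ changes this mean by at most $R\varepsilon$.

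Since $|\langle v_i,v_j\rangle|\le\sqrt\sigma+2\varepsilon$, inequality (11) gives acceptance with probability at least $1-\delta$. The total cost is $O(n(d+\log(n/\delta)))=O(n\log(n/\delta))$. ∎

### C.2 Every calibration-free certifier below the threshold

**Each measurement has few exceptional states.** For independent Haar states and $k=1$, we have $A_*=d(\mathbb E|\langle z,\psi\rangle|)^2\ge\pi/4$. Indeed,
$$\frac{\sqrt\pi}2=\mathbb E|\langle z,g\rangle|=\mathbb E\|g\|\cdot\mathbb E|\langle z,\psi\rangle|\le\sqrt d\;\mathbb E|\langle z,\psi\rangle|.$$
Apply Lemma 3 with $\eta=(\pi/4-\sqrt\tau)/2$ and $m=\lceil4^6\eta^{-3}d\rceil$. Take a union bound over the at most $n^{2m}$ collections of $m$ disjoint pairs.

For large $C$, with probability $1-o(1)$, no measurement has $B_M\le\sqrt\tau$ on $m$ disjoint pairs. For each label $b$, the endpoints of a maximal matching of such pairs form a set $W_b$ of size at most $2m$. Every pair avoiding $W_b$ has coefficient greater than $\sqrt\tau$.

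**An alternative instance for each pair.** Fix $i<j$, and modify the outcome laws for each label $b$ as follows:

- If $i\in W_b$, replace the law of $(j,b)$ by that of $(i,b)$.
- If $j\in W_b$ and $i\notin W_b$, replace the law of $(i,b)$ by that of $(j,b)$.

For every label, the resulting laws $q_1,\dots,q_n$ have coefficient $B\ge\sqrt\tau$ between $q_i$ and $q_j$.

Let $\psi_1',\dots,\psi_n'$ be orthonormal, except that $\langle\psi_i',\psi_j'\rangle=\sqrt\tau$. For a given label, let $a_1,\dots,a_n$ be orthonormal, except that $\langle a_i,a_j\rangle=\sqrt\tau/B$. The map
$$\psi_l'\longmapsto\Big(\sum_x\sqrt{q_l(x)}\,|x\rangle\Big)\otimes a_l$$
preserves inner products, so it extends to an isometry. Measuring the first register realizes the laws $q_l$. We have thus constructed a legal instance in which $\{i,j\}$ is an edge.

**Counting calls.** Couple the runs on the two instances until a modified state–label pair is sampled. The probability of outputting the singletons before that happens is the same in both, and is at most $\delta$ by safety on the alternative. The true run therefore samples a modified state–label pair with probability at least $1-2\delta\ge1/2$.

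A given $(l,b)$ is modified only for alternatives $\{l,l'\}$ with $l'\in W_b$, and there are at most $2m$ of these. Summing over all alternatives gives
$$2m\,\mathbb E[\text{calls}]\ge\frac12\binom n2.$$
Since $m=O(\log n)$, part (b) follows. ∎

### C.3 Q-Cert at every threshold

Put $\eta=(1-\sqrt\tau)/5$ and $m=\lceil4d/\eta^2\rceil$.

**Lemma 5.** *For large $C$, the following holds with probability $1-o(1)$. For every POVM $(N_a)$ and every assignment $i\mapsto a(i)$, fewer than $m$ indices satisfy*
$$\langle\psi_i,N_{a(i)}\psi_i\rangle>\mathrm{Tr}\,N_{a(i)}/d+\eta.$$

*Proof.* Fix $m$ indices and a partition of them into sets $S_a$. Put
$$Z_a=\sum_{i\in S_a}\big(|\psi_i\rangle\langle\psi_i|-I/d\big),\qquad\Psi=\sup_{N_a\ge0,\ \sum_aN_a\le I}\ \sum_a\mathrm{Tr}(N_aZ_a).$$
We have $\sum_a\|N_a\|_F^2\le d$ and $\mathbb E\sum_a\|Z_a\|_F^2\le m$. Cauchy–Schwarz gives $\mathbb E\Psi\le\sqrt{dm}\le\eta m/2$.

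The function $\Psi$ is $2\sqrt m$-Lipschitz, so (8) gives $\Pr(\Psi\ge\eta m)\le e^{-\eta^2dm/192}$. There are at most $n^{2m}$ choices of indices and partition. A union bound finishes the proof. ∎

**Most states cannot be separated by (2).** Fix a label $b$. Let $N_a$ be the effect of $\Omega_a$, and put $\omega_a=\mathrm{Tr}\,N_a/d$. Apply Lemma 5 to the block assignment, and to the constant assignments to $N_0$ and to $I-N_0$. Outside a set $W_b$ of at most $3m$ states,
$$|u_i-\omega_0|\le\eta,\qquad1-u_i-e_i\le\omega_{a(i)}+\eta.$$
Suppose $i,j\notin W_b$ lie in different blocks. Then $\omega_{a(i)}+\omega_{a(j)}\le1-\omega_0$, so $e_i+e_j\ge1-\omega_0-4\eta$. Consequently
$$h_{ij}\ge\omega_0-\eta+\sqrt{(1-\omega_0-\eta)_+}\,\sqrt{e_i+e_j}\ge1-5\eta=\sqrt\tau.$$
On coverage, the empirical bound is at least $h_{ij}$. Every pair excluded through label $b$ therefore meets $W_b$.

**Both endpoints need logarithmically many samples.** After $T$ samples, a Clopper–Pearson interval at level at most $1/n$ has lower endpoint at most $n^{-1/T}$ and upper endpoint at least $1-n^{-1/T}$.

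Let $T_0=\log n/\log\frac1{1-\tau}$. If state $j$ has at most $T_0$ validation samples, its upper bounds on $u_j$ and $e_j$ are both at least $\tau$. On coverage, the empirical version of (2) is then at least
$$\sqrt\tau\,\big(\sqrt{u_i}+\sqrt{1-u_i}\big)\ge\sqrt\tau.$$
Let $V_b$ be the set of states sampled more than $T_0$ times with label $b$. This label excludes at most $3m|V_b|$ pairs and costs at least $T_0|V_b|$ calls. Since $m/T_0=O(1)$, the cost per excluded pair is $\Omega(1)$.

**The other rules do not reduce this cost.** A direct exclusion needs at least one Echo test of that pair. On coverage, a lower bound on $\arccos\sqrt{F_{ij}}$ obtained through a third state $l$ is at most
$$\big|\arccos\sqrt{F_{il}}-\arccos\sqrt{F_{jl}}\big|\le\arcsin\sqrt\sigma<\arccos\sqrt\tau.$$
Triangle inequalities therefore exclude no pair. Accepting the singleton partition requires excluding all $\binom n2$ pairs, which proves (c). ∎

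## D Related Work

**Fidelity-preserving measurements.** Fuchs & Caves (1995) show that some measurement attains the fidelity of any given pair. Chen & Zhu (2025) describe the structure of these optimal measurements. Theorem 1 addresses the simultaneous, approximate problem for all pairs in a finite set.

**Restricted measurement families.** Sen (2006) and Ambainis & Emerson (2007) show that random measurements and 4-designs distinguish states in proportion to their Frobenius distance. Matthews et al. (2009) prove by symmetrization that the uniform POVM is the best single measurement for worst-case trace distance. Our single-copy Gaussian measurement is equivalent to that POVM, and neither it nor the moment formula (3) is new.

Aubrun & Lancien (2015) show that $\exp(\Theta(d^2))$ measurements are needed to approximate the trace norm on all mixed states of dimension $d$. The rank-one relaxation (10) follows a step in their proof of data locking. Our bounds depend on the number of states rather than the dimension, allow menus tailored to those states, and locate the exact transition.

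**Borrowed techniques.** Recentering a point set to expose a pseudorandom part comes from data-dependent hashing (Andoni & Razenshteyn, 2015) and is related to the decompositions of Eldan (2020). Lemma 1 is a version of that principle. Inequality (12) is the classical case of Alberti's (1983) variational bound. The isometry in Appendix C.2 is an instance of the Gram-matrix criterion of Chefles et al. (2004).

**Limits of the results.** Constants depend on $\sigma$, $\tau$ and $k$. Algorithm 1 uses classical descriptions of the states and ancillas, and we make no claim about its running time. Theorem 3(b) concerns untrusted single-state measurements only. It does not apply to algorithms with pairwise tests, to tomography with a trusted device, or to shadow tomography on copies of different states jointly (Jeronimo et al., 2026). Theorem 3(c) is consistent with the guarantees of Anonymous (2026): it shows that their structural hypothesis fails on these random states for every constant-size menu.
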